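# On the traveling salesman problem with a relaxed uncrossing matrix

Claude

*Autonomous unpublished manuscript*

#### Abstract

Place the $n$ cities of a symmetric traveling salesman problem on a circle. We call the distance matrix an uncrossing matrix if, among the three ways of pairing any four cities, the crossing one is never strictly the cheapest. For such a matrix an optimal tour, and a shortest Hamiltonian path between any two cities, can be found in $O(n^6)$ time. A suitable circular order can be found in $O(n^5)$ time whenever one exists. Combining this condition with the relaxed Monge condition of Burkard and Deĭneko, we obtain a class of symmetric matrices that is recognized and solved in $O(n^6)$ time, however the cities are numbered. It contains all permuted Supnick, Kalmanson, relaxed Kalmanson, Van der Veen, symmetric Demidenko and symmetric relaxed Monge matrices, and it is strictly larger than their union.

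Keywords: Traveling salesman problem; Relaxed Monge matrix; Four-point condition; Twisted tour; Recognition algorithm

## 1. Introduction

An instance of the traveling salesman problem (TSP) consists of $n\ge 3$ cities and a distance matrix $C=(c_{ij})$. The task is to find a shortest tour through all cities. In this paper $C$ is always symmetric, its diagonal plays no role, and running times count additions and comparisons.

The TSP is NP-hard, but it has many polynomially solvable cases (see the survey [5]). The best known ones compare, for cities $i<j<k<l$, the three sums

$$\alpha=c_{ij}+c_{kl},\qquad \beta=c_{ik}+c_{jl},\qquad \gamma=c_{il}+c_{jk}.$$

Each class in Table 1 gives a polynomially solvable case.

**Table 1.** Solvable classes of symmetric matrices.

| Class | Condition for $i<j<k<l$ |
|---|---|
| Supnick (symmetric Monge) [17] | $\alpha\le\beta\le\gamma$ |
| Kalmanson [14] | $\alpha\le\beta$ and $\gamma\le\beta$ |
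| Demidenko [12] | $\alpha\le\beta$ |
| Relaxed Kalmanson [9] | $\gamma\le\beta$ |
| Van der Veen [18] | $\alpha\le\gamma$ whenever $k=j+1$ |
| Relaxed Monge (RM) [4] | $\alpha\le\min\{\beta,\gamma\}$ whenever $j=i+1$ |

These conditions depend on the numbering of the cities. A matrix that belongs to a class after some renumbering is a *permuted* member of that class. To make use of a solvable case, one must be able to find the renumbering.

This can be done in polynomial time for Supnick and Kalmanson matrices [10,8], where the optimal tour depends on $n$ only. Burkard and Deĭneko [4] singled out RM-matrices for having two properties at once:

(i) The permuted members of the class can be recognized in polynomial time.

(ii) The optimal tour can be computed in polynomial time, although it varies with the entries of the matrix.

Some 25 years later, Çela, Deineko and Woeginger [7] established (i) for Demidenko matrices. We know of no published polynomial algorithm for the TSP on permuted Van der Veen or permuted relaxed Kalmanson matrices.

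We show that there is a single class with properties (i) and (ii) whose permuted members cover the whole of Table 1. Call $C$ an *uncrossing matrix* if

$$\min\{\alpha,\gamma\}\le\beta\qquad\text{for all } i<j<k<l. \tag{1}$$

If the cities are placed on a circle in the order $1,\dots,n$, then $\beta$ is the cost of two crossing chords. So (1) asks that at least one of the two ways of uncrossing them does not increase the cost. Which way works may change from one quadruple to the next. Condition (1) is preserved when the circle is rotated or reflected and when cities are deleted.

We call $C$ a *relaxed uncrossing matrix* (RU-matrix) if there is an index $r\in\{1,\dots,n\}$ such that, for all $i<j<k<l$,

$$\alpha\le\min\{\beta,\gamma\}\qquad\text{if } i<r \text{ and } j=i+1, \tag{2}$$

$$\min\{\alpha,\gamma\}\le\beta\qquad\text{if } i\ge r. \tag{3}$$

The choice $r=1$ gives the uncrossing matrices, and $r=n$ gives the RM-matrices.

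In Section 2 we solve the TSP on RU-matrices in $O(n^6)$ time. For uncrossing matrices we also find, in the same time, shortest Hamiltonian paths with prescribed ends. The latter was known, with the same bound, for Demidenko matrices [6].

In Section 3 we recognize permuted uncrossing matrices in $O(n^5)$ time and permuted RU-matrices in $O(n^6)$ time. This gives the main result, Theorem 3.5.

In Section 4 we show that every matrix of Table 1 is a permuted RU-matrix, and that some uncrossing matrices belong to none of these classes under any numbering. We also show that admitting any further ordering of $\alpha,\beta,\gamma$ in (1) makes the TSP NP-hard.

Our algorithm solves permuted instances of the classes in Table 1 without deciding membership in the individual classes. When the class and the numbering are known, the specialized algorithms remain faster.

## 2. The TSP on uncrossing matrices and RU-matrices

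The tour-improvement technique used in [4] passes from tour to tour. Of the two ways of reconnecting two edges of a tour, only one gives a tour again, and (1) need not permit that one. We therefore work in a larger family of graphs, which may be disconnected, and show that a suitably chosen optimal member is connected.

An *interval* is a nonempty proper subset of the cities that is consecutive on the circle. *Twisted paths* on an interval $X$ are defined recursively. A single city is a twisted path, and it is both ends of that path. If $X$ is partitioned into two intervals, then twisted paths on the two parts, joined by an edge between an end of each, form a twisted path on $X$. These are the twisted sequences of Aurenhammer [1], which Deĭneko and Woeginger [11] studied as a neighborhood for the TSP.

A tour is *twisted* if deleting city 1 leaves a twisted path on $\{2,\dots,n\}$. A Hamiltonian path from $s$ to $t$ is *sweeping* if, between $s$ and $t$, it runs in turn through twisted paths on intervals $X_1,\dots,X_m$, where every set $\{s\}\cup X_1\cup\dots\cup X_h$ is an interval.

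**Theorem 2.1.** *Let $C$ be an uncrossing matrix.*

*(a) Some optimal tour is twisted.*

*(b) For any cities $s\ne t$, some shortest Hamiltonian path from $s$ to $t$ is sweeping.*

**Proof.** For (a) put $s=t=1$. A *segment* is an interval that contains neither $s$ nor $t$. We consider loopless multigraphs on the cities in which all degrees are 2, except that in (b) the cities $s$ and $t$ have degree 1. Let $\delta(X)$ denote the number of edges with exactly one end in $X$. For a segment this number is even.

Call such a multigraph a *cover* if $\delta(X)\ge2$ for every segment $X$. In (a) every tour is a cover, and in (b) every Hamiltonian path from $s$ to $t$ is a cover. Among the covers of minimum cost, choose one, $F$, whose total Euclidean length is smallest when the cities are drawn as the vertices of a regular $n$-gon. It suffices to show that $F$ has the stated form.

Call a segment $X$ *tight* if $\delta(X)=2$ in $F$. Every segment consisting of one city is tight.

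*Claim 1. If two edges of $F$ cross, then some tight segment contains exactly two of their four ends.*

By (1), the two edges can be replaced by two noncrossing edges on the same four cities without increasing the cost. The degrees are unchanged, and the Euclidean length strictly decreases. So the result is not a cover, and $\delta(X)$ has dropped to 0 for some segment $X$. The replacement changes $\delta(X)$ only if $X$ contains exactly two of the four cities, and then by at most 2. This proves the claim.

*Claim 2. If tight segments $X$ and $Y$ intersect, then $X\cap Y$ and $X\cup Y$ are tight. If moreover neither contains the other, then $X\setminus Y$ and $Y\setminus X$ are tight.*

Under the respective assumptions these sets are segments, so each has $\delta\ge2$. The claim follows from the standard cut inequalities

$$\delta(X\cap Y)+\delta(X\cup Y)\le\delta(X)+\delta(Y),\qquad \delta(X\setminus Y)+\delta(Y\setminus X)\le\delta(X)+\delta(Y).$$

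*Claim 3. Every tight segment $X$ with $|X|\ge2$ is a disjoint union of two tight segments.*

Consider the tight segments that are maximal among those properly contained in $X$. If two of them, $Y$ and $Y'$, intersect, then $Y\cup Y'=X$ by Claim 2 and maximality. In that case $Y$ and $Y'\setminus Y$ are the required segments.

Otherwise they partition $X$ into segments $B_1,\dots,B_m$, listed in their order along $X$, and every tight segment properly contained in $X$ lies in one $B_h$. We must show that $m=2$, so suppose $m\ge3$.

Since $\sum_h\delta(B_h)>\delta(X)$, some edge $e$ joins two different parts $B_i$ and $B_j$, $i<j$. Choose it with $j-i$ minimal. If $j=i+1$, then $B_i\cup B_{i+1}$ is tight and properly contained in $X$, a contradiction. Hence $j>i+1$.

Let $f$ be an edge leaving $B_{i+1}$. By the minimality of $j-i$, its other end lies outside $B_i\cup\dots\cup B_j$, so $e$ and $f$ cross. At least three of their four ends lie in $X$, and the ends in $X$ lie in different parts. Let $Z$ be a tight segment given by Claim 1. If the two ends in $Z$ both lie in $X$, consider $X\cap Z$. If only one of them does, consider $X\setminus Z$. By Claim 2, the set considered is a tight segment. It is properly contained in $X$ and meets two different parts, which is the desired contradiction.

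*Claim 4. On every tight segment, $F$ induces a twisted path.*

Use induction and write $X=X'\cup X''$ as in Claim 3. Since $\delta(X')=\delta(X'')=\delta(X)=2$, exactly one edge joins $X'$ to $X''$. As no degree exceeds 2, this edge joins an end of the path on $X'$ to an end of the path on $X''$.

In (a) the segment $\{2,\dots,n\}$ is tight, so Claim 4 proves (a).

For (b), call the maximal tight segments and the sets $\{s\}$ and $\{t\}$ *blocks*. By Claim 2 the blocks partition the cities. By Claim 1, two crossing edges never have their ends in four different blocks. The component of $F$ that contains $s$ is a path ending in $t$. By Claim 4, whenever it enters a block it runs through the whole block along a twisted path.

Follow this path from $s$, block by block. Suppose that the cities visited so far form an interval $I$ with $t\notin I$, as they do at the start. Let $e$ be the next edge, and let $B$ be the block that it enters. If $B=\{t\}$ and all other cities lie in $I$, we are done. If $B\ne\{t\}$ and $B$ is next to $I$ on the circle, we continue with $I\cup B$.

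In the remaining cases, one of the two gaps between $I$ and $B$ on the circle is nonempty and avoids $t$. This gap $Y$ is a segment, so $\delta(Y)\ge2$. The only edge leaving $I$ is $e$, and at most one edge other than $e$ leaves $B$. Hence some edge joins $Y$ to the other gap. This edge crosses $e$, and the four ends lie in different blocks, a contradiction. Therefore $F$ is a sweeping path. $\square$

The recursion for twisted paths in the next proof is essentially the one in [11]. The auxiliary table $H$ is a standard device that saves a factor $n$.

**Proposition 2.2.** *For an uncrossing matrix, shortest Hamiltonian paths between all pairs of cities can be found in $O(n^6)$ total time.*

**Proof.** For an interval $X$ and $a,b\in X$, let $T(X,a,b)$ be the least cost of a twisted path on $X$ with ends $a$ and $b$, or $\infty$ if there is none. For $v\notin X$ put

$$H(X,a,v)=\min_{b\in X}\{T(X,a,b)+c_{bv}\}.$$

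Then $T(\{a\},a,a)=0$, and for $|X|\ge2$

$$T(X,a,b)=\min\{H(X',a,v)+T(X'',v,b)\}.$$

Here the minimum ranges over the partitions of $X$ into intervals $X'\ni a$ and $X''\ni b$, and over $v\in X''$. The two tables have $O(n^4)$ entries, each computed in $O(n^2)$ time.

Now fix $s$. For an interval $I\ni s$ and a city $v\notin I$, let $G(I,v)$ be the least cost of a path that starts in $s$, runs through $I$ as in the definition of a sweeping path, and then steps to $v$. Then $G(\{s\},v)=c_{sv}$, and for $|I|\ge 2$

$$G(I,v)=\min\{G(I\setminus X,a)+H(X,a,v)\}.$$

Here $X$ ranges over the intervals at either end of $I$ that avoid $s$, and $a\in X$. This takes $O(n^5)$ time for each $s$.

By Theorem 2.1(b), the optimal value for the pair $s,t$ is $G(I,t)$, where $I$ consists of all cities except $t$. The paths are recovered by backtracking. $\square$

**Theorem 2.3.** *The TSP on an RU-matrix with given index $r$ can be solved in $O(n^6)$ time.*

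**Proof.** All values $r\ge n-2$ give the same conditions, so assume $r\le n-2$. We first show that some optimal tour has the following property: for every $p\le r$, the cities $1,\dots,p$ form a subpath with end $p$. This is the tour-improvement argument of [4, Theorem 2.1], stopped at city $r$.

Suppose that an optimal tour has the property up to some $p<r$. If $p+1$ is adjacent to one of $1,\dots,p$, the property also holds for $p+1$. Otherwise orient the tour so that the city $l$ following $p$ exceeds $p$, and let $k$ be the city following $p+1$. Then $k$ and $l$ are distinct and exceed $p+1$. Replace the edges $\{p,l\}$ and $\{p+1,k\}$ by $\{p,p+1\}$ and $\{l,k\}$. The result is a tour, it is optimal by (2), and it has the property up to $p+1$.

Let $P(p,i)$ be the least cost of a path on $1,\dots,p$ that has ends $p$ and $i$ and has the above property for all values up to $p$. Then $P(1,1)=0$ and $P(2,1)=c_{12}$. For $p\ge2$,

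$$P(p+1,i)=P(p,i)+c_{p,p+1}\quad(i<p),\qquad P(p+1,p)=\min_{i<p}\{P(p,i)+c_{i,p+1}\}.$$

For $t>r$, let $L(t)$ be the cost of a shortest path from $r$ to $t$ that visits exactly the cities $r,\dots,n$. By (3) and Proposition 2.2, all values $L(t)$ are found in $O(n^6)$ time. The optimal tour length is

$$\min\{P(r,i)+c_{it}+L(t)\},$$

taken over $t>r$ and $i<r$, with $i=1$ if $r=1$. $\square$

## 3. Recognizing permuted uncrossing matrices and RU-matrices

We begin with the following problem.

> Given a symmetric matrix $C$, can the cities be arranged on a circle so that (1) holds?

Write $ab|xy$ for the pairing of four distinct cities into $\{a,b\}$ and $\{x,y\}$. Its cost is $c_{ab}+c_{xy}$. Call it *decisive* if it is strictly cheaper than both other pairings of these cities. A circular order is *admissible* if, for every decisive pairing $ab|xy$, the chords $ab$ and $xy$ do not cross. Thus $C$ is a permuted uncrossing matrix if and only if an admissible order exists.

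For an arbitrary list of pairings, deciding whether some circular order makes all of them noncrossing is NP-complete [13]. If the list contains a pairing of every quadruple, Keijsper and Pendavingh [15] solve the problem by linear equations modulo 2. Their result covers matrices without ties, and our last step uses equations of the same kind. Ties, however, may leave many quadruples without a decisive pairing. We handle them by the next lemma, a weak form of the substitution property that Bandelt and Dress [2] studied for trees.

**Lemma 3.1.** *Let $C$ be any symmetric matrix, let $ab|xy$ be decisive, and let $e$ be a fifth city. Then at least one of $eb|xy$, $ae|xy$, $ab|ey$, $ab|xe$ is decisive.*

**Proof.** Adding a constant to the row and the column of one city does not change which pairings are decisive. Let $D=\{a,b,x,y\}$. Simultaneously for all $u\in D$, subtract $\frac12\sum_{v\in D\setminus\{u\}}c_{uv}$ from the row and the column of $u$. Afterwards the two edges of each pairing of $D$ have equal cost. Hence $c_{ab}=c_{xy}$, and this value is strictly smaller than the four other distances within $D$.

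By symmetry, assume that $a$ is a city of $D$ nearest to $e$ in the new matrix. Then

$$c_{ae}+c_{xy}<c_{xe}+c_{ay}\qquad\text{and}\qquad c_{ae}+c_{xy}<c_{ye}+c_{ax}.$$

So $ae|xy$ is decisive. $\square$

We record what is known about the admissible orders in a tree, in the spirit of PQ-trees [3]. The trees in this section are unrooted, their leaves are the cities, and their inner nodes have degree at least 3. Deleting an inner node $z$ divides the cities into sets, called the *branches* of $z$. A tree is *safe* if all branches of all its inner nodes are intervals in every admissible order. The star is safe.

A decisive pairing $ab|xy$ *constrains* $z$ if the tree paths from $a$ to $b$ and from $x$ to $y$ both pass through $z$, and the four cities lie in at least three branches of $z$.

**Lemma 3.2.** *Suppose that a safe tree has a constrained node $z$ of degree at least 4. Then in $O(n^4)$ time one can either find a safe tree with one more inner node or conclude that no admissible order exists.*

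**Proof.** We look for a set $\mathcal K$ of branches of $z$ that are consecutive in every admissible order, such that at least two branches belong to $\mathcal K$ and at least two do not. We then split $z$ into two adjacent nodes, one carrying the branches in $\mathcal K$ and one carrying the others. The new tree is safe.

*Case 1: Some decisive pairing $ab|x_0y_0$ has its cities in four different branches of $z$.*

Let $A\ni a$ and $B\ni b$ be the branches of $a$ and $b$. Form a graph on the other branches by joining distinct $X$ and $Y$ whenever $ab|xy$ is decisive for some $x\in X$ and $y\in Y$. Let $\mathcal K$ be the component that contains the branches of $x_0$ and $y_0$. Choose a representative city in every branch outside $\mathcal K$, taking $a$ and $b$ for $A$ and $B$.

Consider an edge $XY$ of $\mathcal K$, with witnesses $x$ and $y$, and a representative $e\ne a,b$. Neither $ab|ey$ nor $ab|xe$ is decisive, since otherwise the branch of $e$ would belong to $\mathcal K$. By Lemma 3.1, $eb|xy$ or $ae|xy$ is decisive. As $ab|xy$ is decisive too, in every admissible order all representatives lie on the same side of the chord $xy$.

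Suppose that $\mathcal K$ were not consecutive in some admissible order. Then some chord between two representatives would have branches of $\mathcal K$ on both sides. Since $\mathcal K$ is connected, this chord would separate the two ends of some edge $XY$ and cross its chord $xy$. This contradicts the previous paragraph.

*Case 2: No decisive pairing has its cities in four different branches of $z$.*

Since $z$ is constrained, there is a decisive pairing $x_0y|x_0'y'$ in which $y$ and $y'$ lie in one branch $Z$, while $x_0$ and $x_0'$ lie in two further branches. Keep $y$ and $y'$ fixed. For distinct branches $X,X'\ne Z$, draw an arc $X\to X'$ if $xy|x'y'$ is decisive for some $x\in X$ and $x'\in X'$. There is at least one arc.

Let $X\to X'$, with witnesses $x$ and $x'$. Let $E$ be a branch other than $X,X',Z$, and let $e\in E$. The pairings $xe|x'y'$ and $xy|x'e$ each meet four branches, so they are not decisive. By Lemma 3.1, $ey|x'y'$ or $xy|ey'$ is decisive. Thus

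$$X\to X'\quad\text{implies}\quad E\to X'\ \text{ or }\ X\to E. \tag{4}$$

Read an admissible order starting with the interval $Z$, in the direction in which $y'$ precedes $y$. If $X\to X'$, then $X$ precedes $X'$, for otherwise the chords $xy$ and $x'y'$ would cross.

Let $\mathcal L$ consist of the branches other than $Z$ that have no incoming arc, and let $\mathcal M\neq\emptyset$ consist of those that have one. The branch following $Z$ in an admissible order belongs to $\mathcal L$. So if $\mathcal L$ is empty, there is no admissible order.

Otherwise let $E\in\mathcal L$ and $X'\in\mathcal M$, and choose an arc $X\to X'$. Either $X=E$, or (4) applies and $X\to E$ is impossible. In both cases $E\to X'$. Hence in every admissible order all of $\mathcal L$ precedes all of $\mathcal M$, and both sets are consecutive. Together they contain at least three branches, so one of them contains at least two. We take that one as $\mathcal K$.

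A scan of all pairings decides which case applies. The graph or the arcs are then found in $O(n^2)$ time. $\square$

**Theorem 3.3.** *In $O(n^5)$ time one can decide whether a symmetric $n\times n$ matrix is a permuted uncrossing matrix and, if so, find an admissible order.*

**Proof.** Start with the star and apply Lemma 3.2 as long as possible. There are at most $n-3$ refinements.

In each round we tabulate, in $O(n^4)$ time, the branches of every inner node and the median of every three cities, that is, the node at which they lie in different branches. A pairing can only constrain a median of three of its cities. So a constrained node of degree at least 4, if there is one, is found in $O(n^4)$ time.

Unless the matrix has been rejected, we end with a safe tree in which every constrained node has degree 3. The circular orders in which all branches are intervals are the leaf orders of the plane drawings of this tree. Such a drawing is specified by choosing, independently at each inner node, a cyclic order of its edges. At a node $z$ of degree 3 we encode the choice by a bit $\varepsilon_z$.

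Let $ab|xy$ be decisive, and consider the tree paths from $a$ to $b$ and from $x$ to $y$.

- If they are disjoint, some edge of the tree separates $\{a,b\}$ from $\{x,y\}$. The pairing is then noncrossing in every drawing.
- They cannot meet in exactly one node, since that node would be constrained and have degree at least 4.
- Otherwise they share a path with distinct end nodes $z$ and $z'$. Both nodes are constrained and hence have degree 3. Say that the paths separate towards $a$ and $x$ at $z$, and towards $b$ and $y$ at $z'$. In every drawing, $a$ and $x$ appear in an order determined by $\varepsilon_z$, followed by $b$ and $y$ in an order determined by $\varepsilon_{z'}$. The pairing is noncrossing for $(a,x,y,b)$ and $(x,a,b,y)$, and crossing in the other two cases. So it is noncrossing exactly when $\varepsilon_z+\varepsilon_{z'}$ has a prescribed value modulo 2.

We obtain $O(n^4)$ equations in two bits each, and an admissible order exists if and only if they have a common solution. A graph search finds one, or shows that there is none, in $O(n^4)$ time. At the nodes of larger degree the choice is arbitrary. $\square$

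We now turn to RU-matrices. Let $R$ be a set of cities, let $C[R]$ be the submatrix on $R$, and let $u\in R$. Call $v\in R\setminus\{u\}$ a *successor* of $u$ in $R$ if

$$c_{uv}+c_{kl}\le c_{uk}+c_{vl}\qquad\text{for all distinct } k,l\in R\setminus\{u,v\}. \tag{5}$$

Call the pair $(R,u)$ *good* if some numbering that starts with $u$ makes $C[R]$ an RU-matrix. By (2) and (3), $(R,u)$ is good if and only if $C[R]$ is a permuted uncrossing matrix or $(R\setminus\{u\},v)$ is good for some successor $v$.

The next lemma shows that the choice of successor does not matter. Its treatment of ties follows [4, Lemma 3.1].

**Lemma 3.4.** *If $(R,u)$ is good and $w$ is any successor of $u$ in $R$, then $(R\setminus\{u\},w)$ is good.*

**Proof.** If $C[R]$ is a permuted uncrossing matrix, then so is $C[R\setminus\{u\}]$, and its circular order can be started at $w$.

Otherwise $(R\setminus\{u\},v)$ is good for some successor $v$, and we may assume $v\ne w$. For $l\in R\setminus\{u,v,w\}$, condition (5) for $v$ gives $c_{uv}+c_{wl}\le c_{uw}+c_{vl}$. Condition (5) for $w$ gives the reverse inequality. Hence $c_{vl}-c_{wl}$ does not depend on $l$.

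Exchanging $v$ and $w$ in $C[R\setminus\{u\}]$ therefore amounts to adding a constant to the row and column of one of them and subtracting it from those of the other. This does not affect (2) or (3). $\square$

**Theorem 3.5.** *In $O(n^6)$ time one can decide whether a symmetric $n\times n$ matrix is a permuted RU-matrix and, if so, find a suitable numbering and an optimal tour.*

**Proof.** Try each city as the first city $u$, with $R$ the set of all cities. As long as $u$ has a successor $w$ in $R$, replace $(R,u)$ by $(R\setminus\{u\},w)$. By Lemma 3.4 and the characterization before it, the new pair is good if and only if the old one is. Each of the at most $n$ steps takes $O(n^3)$ time.

When no successor is left, $(R,u)$ is good if and only if $C[R]$ is a permuted uncrossing matrix. Theorem 3.3 decides this in $O(n^5)$ time. So all $n$ trials together take $O(n^6)$ time.

If a trial succeeds, number the deleted cities in the order of their deletion. Then number the final set $R$ in an admissible order starting at the final city $u$, and let $r$ be the number that $u$ receives. Theorem 2.3 now gives an optimal tour. $\square$

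## 4. Uncrossing matrices and other specially structured matrices

Supnick, Kalmanson, Demidenko and relaxed Kalmanson matrices satisfy (1) as they stand. Van der Veen matrices do so after renumbering.

**Proposition 4.1.** *For a Van der Veen matrix, the circular order $\langle1,3,5,\dots,6,4,2\rangle$ is admissible.*

**Proof.** We use a recursion like that in [4, Proposition 2.2]. Put

$$\Delta(i,j,p,q)=c_{ip}+c_{jq}-c_{ij}-c_{pq}.$$

The Van der Veen condition says that $\Delta(i,j,p,j+1)\ge0$ for $i<j$ and $p>j+1$. For distinct $p,q>j+1$ we have

$$\Delta(i,j,p,q)=\Delta(i,j,p,j+1)+\Delta(j,j+1,q,p).$$

Let $i<j<k<l$. By induction on $k-j$ it follows that

$$\beta-\alpha=\Delta(i,j,k,l)\ge0\ \text{ if $k-j$ is even},\qquad \gamma-\alpha=\Delta(i,j,l,k)\ge0\ \text{ if $k-j$ is odd}. \tag{6}$$

In the stated circular order the four cities appear, up to reflection, as $i,j,k,l$ if $k-j$ is even and as $i,j,l,k$ if $k-j$ is odd. The crossing pairing costs $\beta$ in the first case and $\gamma$ in the second. By (6) it is not decisive. $\square$

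Theorems 3.3 and 3.5 and Proposition 2.2 now give the following.

**Corollary 4.2.** *The TSP on a permuted member of any class in Table 1 can be solved in $O(n^6)$ time, without knowledge of the class or the numbering. For the first five classes, the same holds for shortest Hamiltonian paths with prescribed ends.*

Further examples come from trees. Take a tree whose leaves are the cities and whose inner nodes have degree 3, and let $d_{uv}$ be the number of edges between $u$ and $v$. For any four cities, exactly one pairing has disjoint tree paths. The other two pairings have the same $d$-cost, which is larger by at least 2.

Consequently, every symmetric matrix with $|c_{uv}-d_{uv}|<\frac12$ for all $u\ne v$ has the same decisive pairings as $d$. For such a matrix, the leaf order of any plane drawing of the tree is admissible. We use this to show that no twisted tour can be left out in Theorem 2.1(a), and that our class is larger than the union of the classes in Table 1.

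**Proposition 4.3.**

*(a) Every twisted tour is, up to direction, the unique optimal tour of some uncrossing matrix.*

*(b) For every even $n\ge16$, there is an $n\times n$ uncrossing matrix that is not a permuted member of any class in Table 1.*

**Proof.** (a) The recursive construction of a twisted tour $\tau$ defines a rooted binary tree with leaves $2,\dots,n$ in this order. Attach leaf 1 to its root. Every tour uses each tree edge at least twice, and $\tau$ uses each exactly twice. So $\tau$ is optimal for $d$. Subtracting $\frac14$ from the costs of its edges makes it the unique optimum.

(b) Take a tree as above in which every leaf has a *partner*, that is, another leaf at distance 2. In each pair of partners, color one city red and the other blue. Put $c_{uv}=d_{uv}+\frac14$ if $u$ and $v$ have different colors, and $c_{uv}=d_{uv}$ otherwise. In a plane leaf order, $C$ is an uncrossing matrix. Every pairing that joins two partners is decisive, so partners are neighbors in every admissible order. Now consider an arbitrary numbering.

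Suppose that it makes $C$ an RM-matrix. For $i=1,2$, the partner of $i+1$ cannot exceed $i+1$, since a pairing joining these partners would violate the RM condition. So 1 is the partner of 2, and no partner is left for 3.

Suppose that it makes $C$ a relaxed Kalmanson matrix. Then the order $\langle1,\dots,n\rangle$ is admissible. Hence there are two pairs of partners $\{i,i+1\}$ and $\{k,k+1\}$ in which $i$ and $k$ have the same color. For these four cities $\gamma-\beta=\frac12$, a contradiction.

Finally, suppose that it makes $C$ a Demidenko or a Van der Veen matrix. Then $\langle1,\dots,n\rangle$ or the order of Proposition 4.1, respectively, is admissible. So each of the cities $3$, $8$ and $13$ differs from its partner by 1 in the first case and by 2 in the second. Let $j<k$ be the pair containing city 8. The pair containing 3 precedes $j$, and the pair containing 13 follows $k$. We can therefore choose $i<j$ with the color of $k$, and $l>k$ with the color of $j$. Then $\beta-\alpha=-\frac12$, contrary to the Demidenko condition or to (6).

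Supnick and Kalmanson matrices are Demidenko matrices, so all classes are excluded. $\square$

Condition (1) says that every quadruple satisfies at least one of the four chains

$$\alpha\le\beta\le\gamma,\qquad \alpha\le\gamma\le\beta,\qquad \gamma\le\alpha\le\beta,\qquad \gamma\le\beta\le\alpha.$$

Unless P = NP, neither of the two remaining chains can be added to this list without losing polynomial solvability.

**Proposition 4.4.** *If $\beta\le\alpha\le\gamma$ or $\beta\le\gamma\le\alpha$ is admitted as a fifth alternative, the TSP on the resulting class is NP-hard, even for matrices with entries 0 and 1.*

**Proof.** The Hamiltonian cycle problem is NP-complete both for split graphs and for bipartite graphs [16]. Given a graph, put $c_{uv}=0$ if $uv$ is an edge and $c_{uv}=1$ otherwise. There is a tour of cost 0 exactly when the graph is Hamiltonian.

If $\beta\le\alpha\le\gamma$ is admitted, the only forbidden pattern is $\beta<\gamma<\alpha$, which forces $\beta=0$ and $\alpha=2$. Take a split graph and number its clique first. If $\beta=0$, then $jl$ is an edge. So $j$, and hence also $i$, lies in the clique, and $\alpha\le1$.

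If $\beta\le\gamma\le\alpha$ is admitted, the only forbidden pattern is $\beta<\alpha<\gamma$, which forces $\beta=0$ and $\alpha=1$. Take a bipartite graph and number one side first. If $\beta=0$, then $i$ and $j$ lie on the first side, and $k$ and $l$ lie on the second. So $\alpha=2$. $\square$

We leave open whether the running time $O(n^6)$ can be reduced, and how to describe geometrically the planar point sets whose distance matrices are permuted uncrossing matrices.
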